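# The covering problem for Petri nets with a fixed number of conflict transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the tractability of conflict-free Petri nets extends to nets in which a fixed number $k$ of transitions take part in conflicts. All arcs have weight 1. For every fixed $k$, the covering problem with the target marking in unary is in PTIME, whether or not the net is bounded. For $b$-bounded nets with $n$ nodes, covering, reachability, liveness and deadlock are decidable in time $f(k)(nb)^{O(k)}$. Under the Exponential Time Hypothesis, this exponent is optimal for covering when $b$ is part of the input. For 1-bounded nets in which a fixed number of transitions share input places, the complete prefix of Esparza, Römer and Vogler has polynomially many non-cut-off events. In contrast, one conflict *place* already makes covering PSPACE-complete for 1-bounded nets.

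*Keywords:* Concurrency, conflict-free Petri nets, parameterized complexity, unfoldings

## 1. Introduction

Conflict-free Petri nets are one of the few classes whose analysis escapes the state explosion. Howell and Rosier [9] decide reachability in polynomial time when the net is bounded. In the 1-bounded case, Yen [16] decides in polynomial time whether two transitions can be enabled together, a question raised by the verification of self-timed circuits. For the same class, Esparza [3] uses Linear Programming to solve the *covering problem*, which asks whether some marking $\mu'\ge\mu$ is reachable. He later gave a model checker based on unfoldings that is polynomial in the size of these nets [4]. None of this applies to a circuit with even one arbiter. With unrestricted conflicts, covering is PSPACE-complete for 1-bounded nets and EXPSPACE-complete in general [5,14].

In this paper we show that the cost of the analysis is governed by the number $k$ of transitions involved in conflicts. The rest of the net may be arbitrarily large and concurrent. For nets with $n$ nodes and arcs of weight 1, we prove the following.

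1. For fixed $k$, covering a marking given in unary is in PTIME, with no boundedness assumption (Theorem 4.5). Yen's problem is fixed-parameter tractable in $k$ (Corollary 4.2).
2. If the net is $b$-bounded, then covering, reachability, liveness and deadlock are decidable in time $f(k)(nb)^{O(k)}$. Hiding the other transitions leaves a system that is branching bisimilar to one of that size (Theorems 5.3 and 5.4).
3. If the net is 1-bounded and a fixed number of transitions share input places, then the complete prefix of [6] has polynomially many non-cut-off events (Theorem 6.1). This is a worst-case guarantee for the method that McMillan [12] introduced for asynchronous circuits.
4. Under the Exponential Time Hypothesis (ETH), the exponent in item 2 cannot be made $o(k)$ for covering, if $b$ is part of the input. Counting conflict places instead of transitions gives no tractability, unless PTIME = PSPACE (Section 7).

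We know of no earlier polynomial bounds for this hierarchy beyond $k=0$. Praveen and Lodaya [13] show that 1-bounded nets are W[1]-hard to analyse by pathwidth, but tractable by vertex cover number. The latter parameter is unbounded already on marked graphs. Hujsa et al. [10] study liveness and reversibility of nets with one shared place.

Several ingredients are borrowed. Section 3 rests on the confluence of conflict-free nets [11], and it adapts the characterisation of Parikh vectors and the use of greatest solutions in [3]. Giving priority to transitions without conflicts is the familiar stubborn set or confluence reduction [7,15]; our contribution is the bound on the size of its result. Lemma 4.1 follows Rackoff [14], with an induction on rank as in the work of Czerwiński et al. on geometric dimension [2]. Our systems may have exponentially many counters and exponential weights, so we need a bound that depends on neither.

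## 2. Definitions

A Petri net is a tuple $\mathscr P=(P,T,\phi,\mu_0)$ whose flow function $\phi$ takes values in $\{0,1\}$. We write $n=|P|+|T|$, $C$ for the incidence matrix, and $\#_\sigma$ for the Parikh vector of a computation $\sigma$. Maxima and minima of vectors are taken componentwise. For a vector $V$ and a set $B$ of indices, $V(B)$ is the sum of the components in $B$. The *supply* of a place $p$ is
$$s_p(V)=\mu_0(p)+V({}^\bullet p),$$
so that $(\mu_0+CV)(p)=s_p(V)-V(p^\bullet)$.

A place $p$ is a *conflict place* if $|p^\bullet|\ge2$ and $p^\bullet\not\subseteq{}^\bullet p$. Its output transitions are *conflict transitions*. A net is conflict-free in the sense of [3] iff it has no conflict transitions.

Suppose $|p^\bullet|\ge2$ and $p^\bullet\subseteq{}^\bullet p$. We replace $p$ by one copy for each $t\in p^\bullet$, with a self-loop at $t$ and with arcs from ${}^\bullet p\setminus p^\bullet$. We also give a marked self-loop to each transition without input places. These changes preserve the computations and increase the size polynomially.

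We can thus fix a set $K$ of $k$ transitions that contains every transition sharing an input place with another. It may contain further transitions, and we take $k\ge1$. The transitions in $U=T\setminus K$ are *free*. Their input places are *private*, and all other places are *public*. A private place has exactly one output transition. All output transitions of a public place lie in $K$.

The *trace* of a computation is its projection onto $K$. Traces, and their Parikh vectors, are called *feasible*. For a word $t_1\dots t_L$ over $K$, $X_j$ denotes the Parikh vector of $t_1\dots t_j$. We write vectors in $\mathbb N^T$ as pairs $(X,Y)\in\mathbb N^K\times\mathbb N^U$. The letter $f$ denotes computable functions, not always the same one.

## 3. Characterisation of feasible words

A *cap* is a vector $Y\in(\mathbb N\cup\{\infty\})^U$. A computation *respects* $Y$ if each free $u$ occurs in it at most $Y(u)$ times. For $X\in\mathbb N^K$, let $G_Y(X)$ be the least solution over $\mathbb N\cup\{\infty\}$ of
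$$V(t)=X(t)\quad(t\in K),\qquad V(u)=\min\Big(Y(u),\ \min_{p\in{}^\bullet u}s_p(V)\Big)\quad(u\in U).$$
It is monotone in $X$ and $Y$. If $Y=\infty$ everywhere, we write $G(X)$.

**Lemma 3.1.**

(1) *For $h\in\mathbb N$, $\min(G_Y(X),h)=G_{\min(Y,h)}(\min(X,h))$.*

(2) *If $\sigma$ respects $Y$ and its trace has Parikh vector $X$, then $\#_\sigma\le G_Y(X)$. Equality holds if no free transition can be appended without exceeding $Y$.*

(3) *Let $Y$ be finite. Then $t_1\dots t_L$ is the trace of a computation respecting $Y$ iff*
$$X_j(p^\bullet)<s_p(G_Y(X_j))\qquad\text{for all }0\le j<L\text{ and }p\in{}^\bullet t_{j+1}.\tag{1}$$

**Proof.** (1) $G_Y(X)$ is the limit of the iteration that starts at $(X,0)$. Truncation at $h$ commutes with every step.

(2) After a computation with Parikh vector $V$, a free $u$ is enabled iff $V(u)<s_p(V)$ for all $p\in{}^\bullet u$. The inequality follows by induction on the length of $\sigma$. If nothing can be appended, then $\#_\sigma$ is a pre-fixed point of the equations, so it is at least their least solution.

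(3) Necessity follows from (2). Conversely, at the start and after each $t_j$, fire free transitions for as long as $Y$ permits. By (2) this yields the Parikh vector $G_Y(X_j)$, and then condition (1) says that $t_{j+1}$ is enabled. □

We call the computation just constructed *eager*.

**Lemma 3.2.** *Consider a circuit of free transitions and private places. If one of its transitions occurs in $\sigma$, then it is marked after $\sigma$.*

**Proof.** The last of its transitions to occur leaves a token on it, which only a transition of the circuit can remove. □

A vector $V=(X,Y)$ is *locally executable* if $G_Y(X)=V$. By Lemma 3.1, this means that $V$ is the Parikh vector of a computation of the net without its public places. We call $V$ *sufficient for* a marking $\nu$ if $\mu_0+CV\ge\nu$ on the private places. Since each of these places has one output transition, the maximum of two sufficient vectors is sufficient.

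**Lemma 3.3.** *$V$ is locally executable iff $V$ is sufficient for $0$ and $\min(V,1)$ is locally executable.*

**Proof.** Necessity follows from the equations and Lemma 3.1(1). Conversely, let $V=(X,Y)$ and $W=G_Y(X)\le V$. By Lemma 3.1(1), $W$ and $V$ have the same support.

Suppose $W(u)<V(u)$. Then some $p\in{}^\bullet u$ satisfies $s_p(W)=W(u)<V(u)\le s_p(V)$. So $p$ is empty at $\mu_0+CW$, and $W(v)<V(v)$ for some free $v\in{}^\bullet p$. Repeating this yields an empty circuit whose transitions lie in the support of $W$. This contradicts Lemma 3.2 for the net without public places. □

**Lemma 3.4.** *Given $X$, a finite cap $Y$ and a marking $\nu$, start with $V=(X,Y)$ and apply the following rules for as long as possible.*

(a) *If $(\mu_0+CV)(p)<\nu(p)$ for a private place $p$ with output transition $u$, decrease $V(u)$ by 1. Fail if $V(u)$ was 0.*

(b) *If $V(u)>0$ but $G_{\min(V|_U,1)}(\min(X,1))(u)=0$, set $V(u)=0$.*

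*The result is the greatest vector $(X,Y')$ with $Y'\le Y$ that is locally executable and sufficient for $\nu$. The procedure fails iff there is no such vector.*

**Proof.** Every such vector remains below $V$ when a rule is applied. When no rule applies, $V$ is such a vector by Lemma 3.3. □

## 4. The covering problem is polynomial for fixed $k$

A *min-plus function* is one built from variables and natural numbers by $+$ and $\min$. Equivalently, it is the minimum of finitely many affine functions with coefficients in $\mathbb N$. For finite $Y$, the iteration defining $G_Y(X)$ stops within $Y(U)$ steps. So the components of $G_Y$ are min-plus functions of $X$.

A *guard* over an alphabet $\Sigma$ is a pair $(F,B)$, where $F:\mathbb N^\Sigma\to\mathbb N$ is min-plus and $B\subseteq\Sigma$. Its *slack* after a word with Parikh vector $X$ is $F(X)-X(B)$. A *run* of a finite set of guards is a word in which, for each guard $(F,B)$, letters of $B$ occur only when the slack is positive. Put $e(d)=(d+1)^{2d^2}$.

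**Lemma 4.1.** *Let $|\Sigma|=d$ and $h\ge1$, and give each guard a target in $\{0,\dots,h\}$. If after some run every slack is at least its target, then this holds after a run of length at most $(h+1)^{e(d)}$.*

**Proof.** By splitting guards, we may assume that each $F$ is affine, say $F(X)=c+a\cdot X$. Regard the guard as a place $p$ whose marking is the slack and whose *row* is $c_p=a-1_B$. Markings are nonnegative, and a step removes at most one token from each place.

We construct a bound $\ell_r$ for all systems whose rows have rank at most $r$, starting with $\ell_0=0$. Let the rank be $r\ge1$ and put $H=\ell_{r-1}+h$. A place is *low* at a marking if it holds fewer than $H$ tokens. A marking is *thin* if the rows of its low places have rank less than $r$.

Consider a shortest run that meets the targets. Its markings are distinct. At most $\ell_{r-1}$ steps follow its first thin marking. Indeed, we can apply the induction hypothesis to the low places alone, because the other places can afford any $\ell_{r-1}$ steps.

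Put $\lambda_0=1$ and $\lambda_s=\lambda_{s-1}+(H+\lambda_{s-1})^{s(s+1)}$.

*Claim.* A segment that visits distinct non-thin markings and uses at most $s$ letters has fewer than $\lambda_s$ steps.

This is clear for $s=0$. Let the segment use a set $D$ of exactly $s\geq1$ letters. By induction, any $\lambda_{s-1}$ consecutive steps contain all of $D$. Let $M$ be a marking visited after at least $\lambda_{s-1}$ steps, and let $p$ be low at $M$. Just after the latest occurrence of $t\in D$, the place $p$ held at least $c_p(t)$ tokens. Hence
$$-1\le c_p(t)\le H+\lambda_{s-1}-2.$$
So the restricted rows $c_p|_D$ of such places take at most $(H+\lambda_{s-1})^s$ values.

Places with the same restricted row $z$ change in parallel along the segment. Let $p_z$ be one with the fewest tokens. Since $M$ is not thin, there are restricted rows $z_1,\dots,z_s$ of low places, possibly with repetitions, that span all restricted rows. Each $p_{z_i}$ is low. The pairs $(z_i,M(p_{z_i}))$ determine $M$ among the markings of the segment. There are at most $(H+\lambda_{s-1})^{s(s+1)}$ such lists, which proves the claim.

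We can therefore take $\ell_r=\ell_{r-1}+\lambda_d$. Since $H+\lambda_s+1\le(H+\lambda_{s-1})^{(d+1)^2}$, we get
$$\ell_r+h+1\le(\ell_{r-1}+h+1)^{(d+1)^{2d}}.$$
The lemma follows because $r\le d$. □

**Corollary 4.2.** (1) *For every feasible word there is a feasible word with the same set of letters and of length at most $\ell(k)=2^{e(k)}$.*

(2) *Whether $j$ given transitions can be enabled together is decidable in time $f(k+j)$ times a polynomial in the size of the input.*

**Proof.** (1) Let $S$ be the set of letters of the word, and let $Y$ be a finite cap respected by a computation with this trace. Apply Lemma 4.1 over $S$ with $h=1$. Use the guards $(s_p\circ G_Y,\,p^\bullet\cap S)$ for public $p$, with target 0, and the guards $(X(t),\emptyset)$ for $t\in S$, with target 1.

(2) Add a transition whose input places are those of the $j$ transitions, and put these $j+1$ transitions in $K$. Test all words of length at most $\ell=\ell(k+j+1)$. By Lemma 3.1(1), the constant cap $\ell$ suffices in condition (1). □

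This does not yet solve the covering problem. A target $\mu$ may mark many private places, and a transition testing for $\mu$ would be in conflict with all their output transitions. Free transitions have to stop at the right moment, which depends on the future of the computation. We show that a short look-ahead suffices.

Let $m\ge1$ bound the components of $\mu$, and put $h=2(n+1)m$.

**Lemma 4.3.** *Let $M$ be a marking and $R\in\mathbb N^T$, with $M+CR\ge\mu$ on the private places. Then some $R'\le\min(R,h)$ with the same support as $R$ has the same property.*

**Proof.** Call a positive integer $i$ *kept* if $i\le h/2$, or if $R(t)-m<i\le R(t)$ for some $t$. Let $R'(t)$ be the number of kept integers up to $R(t)$. Then $R'\le h-m$, and $R'(t)=R(t)$ whenever $R(t)\le h/2$.

Let $p$ be private with output transition $u$. Count the transitions $v\in{}^\bullet p$ with $R(v)>h/2$.

- If there is none, then $R'({}^\bullet p)=R({}^\bullet p)$ and $R'(u)\le R(u)$.
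- If there are at least two, then $R'({}^\bullet p)\ge h\ge R'(u)+m$.
- If there is exactly one, then $R'(v)-R'(u)\ge\min(R(v)-R(u),m)$, and the other input transitions keep their values.

In each case $(M+CR')(p)\ge\mu(p)$. □

**Proposition 4.4.** *Let $L^*=(h+1)^{e(2k)}$. If $\mu$ can be covered, it is covered by a computation in which no transition occurs more than $N^*=L^*+h+m$ times.*

**Proof.** Let $\sigma$ cover $\mu$, with trace $t_1\dots t_L$ and Parikh vector $V$. Delete the transitions that do not occur in $\sigma$. In this proof, "sufficient" means sufficient for $\mu$. Let $V_j$ be the Parikh vector of the prefix of $\sigma$ before $t_{j+1}$, and let $V_L=V$.

*Look-ahead vectors.* Lemma 4.3, applied to $\mu_0$ and $V$, gives a sufficient vector $A$ with $1\le A\le\min(V,h)$. Applied to $\mu_0+CV_j$ and $V-V_j$, it gives a sufficient vector $V_j+R'_j$. Put
$$A_j=\max(A,\ V_0+R'_0,\ \dots,\ V_j+R'_j).$$
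These vectors are sufficient and satisfy
$$A\le A_0\le\dots\le A_L=V,\qquad V_j\le A_j,\qquad A_j|_K\le X_j+h.$$
Moreover $A_j(t_{j+1})>X_j(t_{j+1})$, because $R'_j$ has the same support as $V-V_j$.

*The guards.* Let $N$ be the largest component of $V$. Put $\nu=\mu_0+CA-\mu$, which is nonnegative on private places. For $Z\in\mathbb N^K$, let $D(Z)$ be the greatest solution of
$$D|_K=Z,\qquad D(u)=\min\Big(N,\ \min_{p\in{}^\bullet u}\big(\nu(p)+D({}^\bullet p)\big)\Big)\quad(u\in U).$$
It is reached by at most $nN$ downward iterations from $N$, so its components are min-plus functions of $Z$. The vector $A+D(Z)$ is sufficient. For $Z_j=(A_j-A)|_K$ we have $A+D(Z_j)\ge A_j$, since $A_j-A$ is a post-fixed point.

Let $Y(Z)=(A+D(Z))|_U$ and $F_p(X,Z)=s_p(G_{Y(Z)}(X))$. The caps $Y(Z)$ are bounded by $N+h$, so $F_p$ is a min-plus function of $(X,Z)$.

Take two letters $t,t^+$ for each $t\in K$, counted by $X(t)$ and $Z(t)$ respectively. Consider the following guards:

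- $(F_p,\,p^\bullet)$ with target $\mu(p)$, for each public $p$;
- $(A(t)+Z(t),\,\{t\})$ with target 0, for each $t\in K$;
- $(h-A(t)+X(t),\,\{t^+\})$ with target $h$, for each $t\in K$.

The last two targets together say that $X=A|_K+Z$.

For $j=0,\dots,L$ in turn, raise $Z$ to $Z_j$ and then, if $j<L$, append $t_{j+1}$. By Lemma 3.1(2), $F_p(X_j,Z_j)\ge s_p(V_j)$. Together with the properties of the $A_j$, this shows that the word is a run and meets the targets.

*Back to the net.* By Lemma 4.1, some run of length at most $L^*$ meets the targets. Let $(X,Z)$ be its Parikh vector and $w$ its projection onto $K$. By monotonicity, $w$ satisfies condition (1) with the cap $Y(Z)$.

Put $W=A+\min(D(Z),L^*+m)$. Then $W|_K=X$ and $W\le N^*$. The vector $W$ is sufficient, because truncation preserves the inequalities $D(u)\le\nu(p)+D({}^\bullet p)$. It has the same support as $V$, so it is locally executable by Lemma 3.3.

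The caps $W|_U$ and $Y(Z)$ agree when truncated at $L^*+m$. Condition (1) and the targets of the public places compare supplies only with numbers up to $L^*+m$. By Lemma 3.1(1), they still hold for the cap $W|_U$. So the eager computation for $w$ and $W|_U$ exists, has Parikh vector $W$, and covers $\mu$. □

**Theorem 4.5.** *For every fixed $k$, the covering problem for nets with at most $k$ conflict transitions and a target in unary is in PTIME. The net need not be bounded, and its initial marking may be given in binary.*

**Proof.** For each $X\le N^*$, apply Lemma 3.4 to $X$, the constant cap $N^*$ and $\mu$. Suppose it returns $(X,Y)$ and that $\mu_0+C(X,Y)\ge\mu$. Then search the grid $\{X':0\le X'\le X\}$ for a path from $0$ to $X$ whose steps satisfy condition (1). Accept if there is one.

If the algorithm accepts, the eager computation has Parikh vector $(X,Y)$ and covers $\mu$. Conversely, let $(X,Y')$ be the Parikh vector of a computation given by Proposition 4.4. The procedure returns some $Y\ge Y'$. Enlarging the cap preserves condition (1) and cannot decrease the final marking of a public place. So the algorithm accepts.

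The running time is $(N^*)^{O(k)}$ times a polynomial in the size of the input. □

## 5. Bounded nets have few stable markings

In this section $\mathscr P$ is $b$-bounded, with $b\ge1$. The first lemma uses the decomposition into rounds from [16].

**Lemma 5.1.** *Suppose that a sequence of free transitions is enabled at a reachable marking, and that some transition occurs in it more than $nb$ times. Then the sequence can be rearranged so that a nonempty factor leaves the marking unchanged.*

**Proof.** Take the given marking as the initial one, and let $Y$ count the occurrences in the sequence. By Lemma 3.1, we can reach the vectors $\min(Y,1),\min(Y,2),\dots$ in turn. Round $i$ fires once each transition of $D_i=\{u:Y(u)\ge i\}$. These sets decrease, so some nonempty set $D$ occurs in $b+1$ consecutive rounds. By $b$-boundedness, $C\,1_D=0$. □

A net is *convergent* if no reachable marking enables an infinite sequence of free transitions. In a convergent net, Lemma 5.1 bounds the number of occurrences of a transition in a free sequence by $nb$.

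We reduce to this case. Let $U_0$ be the set of free transitions with no directed path to $K$. Only transitions of $U_0$ can occur infinitely often in a free sequence. Otherwise, take such a transition outside $U_0$ that is closest to $K$. The next place on a shortest path to $K$ would be unbounded.

Transitions of $U_0$ do not supply transitions outside $U_0$, so their occurrences can be postponed to the end of a computation. By Lemma 5.1, at most $nb$ occurrences of each are then needed to reach a given marking. Give each of them a new private input place with $nb$ tokens. The resulting net $\mathscr P'$ is convergent and $nb$-bounded. It has the same feasible words as $\mathscr P$ and, on the old places, the same reachable markings.

A marking is *stable* if it enables no free transition. In a convergent net, eager computations need no cap. The reachable stable markings are then exactly the markings
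$$E(X)=\mu_0+C\,G(X),\qquad X\text{ feasible}.$$

Let $X^*$ be feasible and put $U^+=\{u\in U:G(X^*)(u)>0\}$. By Lemma 3.1(1), $U^+$ depends only on the support $S$ of $X^*$. A *selection* at $X^*$ assigns to each $u\in U^+$ an input place $\pi(u)$ that is empty at $E(X^*)$. By Lemma 3.2, $U^+$ can be ordered so that each $u$ comes after all of $U^+\cap{}^\bullet\pi(u)$.

Hence we can define an affine map $G^\pi$ on the vectors supported in $S$. The vector $G^\pi(X)$ equals $X$ on $K$, vanishes on $U\setminus U^+$, and satisfies
$$G^\pi(X)(u)=s_{\pi(u)}(G^\pi(X))\qquad(u\in U^+).$$
We have $G^\pi(X^*)=G(X^*)$. For feasible $X$ with support $S$, the *error* $\varepsilon=G^\pi(X)-G(X)$ vanishes outside $U^+$, and
$$\varepsilon(u)=E(X)(\pi(u))+\varepsilon({}^\bullet\pi(u))\qquad(u\in U^+).\tag{2}$$
In particular $\varepsilon\ge0$.

**Theorem 5.2.** *A convergent $b$-bounded net has at most $f(k)(nb)^{3k}$ reachable stable markings.*

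**Proof.** Fix one of the at most $2^k$ supports $S$ of feasible vectors. By Corollary 4.2(1), there is a feasible $X^*$ with support $S$ and $X^*(K)\le\ell=\ell(k)$. Then $G(X^*)\le nb(\ell+1)$. Let $\pi$ be a selection at $X^*$, and let $X$ be feasible with support $S$.

For $u\in U^+$ we have $G(X^*)(u)\ge\max(1,G(X^*)({}^\bullet\pi(u)))$. By (2) and induction, the $i$th transition $u$ of $U^+$ therefore satisfies
$$\varepsilon(u)\le b\,i\,G(X^*)(u)\le n^2b^2(\ell+1).$$
So the integer vector
$$\Phi(X)=\mu_0+C\,G^\pi(X)=E(X)+C\varepsilon$$
has components of absolute value at most $\beta=b+n^3b^2(\ell+1)$. The image of $\Phi$ lies in an affine space of dimension at most $k$, whose points are determined by at most $k$ fixed coordinates. Hence $\Phi(X)$ takes at most $(2\beta+1)^k$ values.

It remains to show that $\Phi(X)$ determines $E(X)$. Let $X'$ be feasible with support $S$ and error $\varepsilon'$, and suppose $\Phi(X')=\Phi(X)$. Then $W=\varepsilon'-\varepsilon$ vanishes outside $U^+$, and $CW=E(X)-E(X')$. For a selection $\pi'$ at $X'$ and $u\in U^+$,
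$$W({}^\bullet\pi'(u))-W(u)=E(X)(\pi'(u))\ge0.$$
Induction along the order for $\pi'$ gives $W\le0$. By symmetry $W\ge0$. So $E(X)=E(X')$. □

The *reduced graph* of $\mathscr P$ has the reachable stable markings of $\mathscr P'$ as vertices. An edge labelled $t\in K$ fires $t$ and then fires free transitions until the marking is stable. This graph is deterministic, and the words it reads from $E(0)$ are the feasible ones.

**Theorem 5.3.** *The reduced graph of a $b$-bounded net can be constructed in time $f(k)(nb)^{O(k)}$. It is branching bisimilar to the reachability graph in which the free transitions are silent. Liveness and the existence of a deadlock are decidable within the same bound.*

**Proof.** The time bound follows from Theorem 5.2 and Lemma 5.1. Relate the marking reached by a computation $\sigma$ with trace $w$ to the vertex reached by $w$. Free steps preserve this relation, and steps in $K$ are matched by edges. Conversely, suppose $wt$ is feasible. By Lemma 3.1 with a large enough cap, $\sigma$ can be extended by free transitions until $t$ is enabled. So the relation is a branching bisimulation.

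To test whether $t$ is live, add it to $K$ and check that an edge labelled $t$ can be reached from every vertex. The reachable deadlocks of $\mathscr P$ are the restrictions of vertices to the old places that enable no transition of $\mathscr P$. □

Any transitions that one wishes to observe can be added to $K$. So for fixed $k$, a fixed formula of the modal $\mu$-calculus with weak modalities over these transitions can be checked in time polynomial in $n$ and $b$.

**Theorem 5.4.** *Covering and reachability for $b$-bounded nets are decidable in time $f(k)(nb)^{O(k)}$.*

**Proof.** We work in $\mathscr P'$, write $n$ and $b$ for its parameters, and extend $\mu$ by 0 on the new places. Put $h=nb+1$.

Let $\sigma$ cover $\mu$, with trace $t_1\dots t_L$, and put $X=X_L$. Let $(X,Y)\ge\#_\sigma$ be the greatest locally executable vector with first part $X$ that is sufficient for $\mu$. The eager computation for this trace and $Y$ visits the markings $M_j=\mu_0+C\,G_Y(X_j)$, and $M_L\ge\mu$. By Lemma 3.1(2), $M_L$ is reachable from the last marking of $\sigma$. So if $\sigma$ ends in $\mu$ on the old places, boundedness of $\mathscr P$ forces $M_L=\mu$ on these places.

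The vector $\Delta_j=G(X_j)-G_Y(X_j)$ is the Parikh vector of a free sequence. Hence $\Delta_j<h$, and $M_j=E(X_j)-C\Delta_j$. We claim that $M_j$ can be computed in polynomial time from $\mu$ and the data
$$E(X),\qquad E(X_j),\qquad\min(X_j,h),\qquad\min(X-X_j,h).$$

For a feasible $X'$, run the procedure of Lemma 3.4 on $V=G(X')-\Delta$, storing only $\Delta$. Rule (a) uses the marking $E(X')-C\Delta$. While $\Delta<h$, the support of $V$ and the effect of rule (b) are determined by $\min(G(X'),h)$. By Lemma 3.1(1), this vector is computable from $\min(X',h)$.

First take $X'=X$ and $\nu=\mu$, and start at $\Delta=0$. This yields $\Delta_L$. Then take $X'=X_j$ and $\nu=0$, and start at
$$\Delta=\max\big(0,\ \Delta_L-(G(X)-G(X_j))\big),$$
which represents the cap $Y$. This yields $\Delta_j$. The difference $G(X)-G(X_j)$ is the value at $X-X_j$ of the function $G$ of the net with initial marking $E(X_j)$. So its truncation at $h$ is also computable from the data. In both runs $\Delta$ increases to a limit below $h$. This proves the claim.

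The algorithm performs this computation for all $f(k)(nb)^{O(k)}$ possible values of the data. It discards those for which the procedure fails or $\Delta$ reaches $h$. Call the resulting markings *candidates*. A *hop* consists of at most one transition of $K$, followed by a free sequence that ends in a candidate.

Deciding whether a given hop exists from a reachable marking is a reachability problem for a bounded conflict-free net, which is in PTIME [9]. So we can list the candidates that are reachable from $\mu_0$ by hops. They are all reachable markings, and they include $M_0,\dots,M_L$. It suffices to compare them with $\mu$. □

## 6. 1-bounded nets have small complete prefixes

We use the terminology of [6], but call conditions *tokens*. For an event $e$ of the unfolding, $[e]$ is the configuration consisting of $e$ and its causal predecessors. Its marking is the *local marking* of $e$. With a total adequate order, the algorithm of [6] produces a complete prefix in which distinct non-cut-off events have distinct local markings.

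Copying places changes the unfolding. In this section, therefore, $k$ counts all transitions that share an input place, including those that only read it.

**Theorem 6.1.** *There is a computable function $g$ with the following property. Let $\mathscr P$ be a 1-bounded net in which every transition has an input place and at most $k$ transitions share an input place with another. Then its unfolding has at most $n^{g(k)}$ local markings. So the prefix of [6] has at most $n^{g(k)}$ non-cut-off events.*

Fix the label of $e$ and add it to $K$; we keep writing $k=|K|$. Delete $U_0$, whose transitions do not occur in $[e]$. The net is now convergent. Let $t_1\dots t_L$ be the trace of a linearisation of $[e]$, and consider its eager computation, with a fixed rule for ordering free transitions.

*Stage* 0 is the initial free sequence. Stage $j\geq1$ consists of $t_j$ and the free sequence after it. Let $\mathscr C_j$ be the configuration after stage $j$, and $E_j$ its marking. Let $N_p(j)=s_p(G(X_j))$ be the number of tokens that $p$ has received by then.

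The configuration of any computation with trace $t_1\dots t_j$ is contained in $\mathscr C_j$. To see this, add its events one at a time. The input tokens of a free event are the only tokens on their places, and no other transition can consume them. Since $E_j$ is stable, that event belongs to $\mathscr C_j$. The input tokens of an event labelled $t_{j+1}$ are not consumed by free events, so this is the event with which the eager computation continues.

Consequently, $[e]$ is obtained from $\mathscr C_L$ by removing maximal free events for as long as possible. The difficulty is that $E_L$ does not record which transitions produced its tokens.

Call stage $j$ *early* if $j=0$, or if $t_j$ is the first or second occurrence of its letter. By Lemma 3.1(1), the first two occurrences of every transition lie in early stages. The same lemma, applied with initial marking $E_i$, gives:

(F) The first $c$ occurrences of a transition after stage $i$, and the first $c$ tokens that a place receives after stage $i$, lie in stages in which some letter occurs for at most the $c$th time after stage $i$.

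**Lemma 6.2.** *Let $x,x'$ be consecutive tokens of a place $p$, with no $K$-event causally between them. Then all tokens of $p$ from the second up to $x'$ are produced by the same transition.*

**Proof.** By 1-boundedness, $x$ causally precedes $x'$. The events between them are free, so $p$ is private. Let $u$ be its output transition, and $v$ the producer of $x'$. Remove the events between $x$ and $x'$ from the past of $x'$, and let $M$ be the resulting marking. The removed events form a free sequence enabled at $M$.

The first occurrence of any transition $z\ne u$ in this sequence consumes a token produced earlier in the sequence. The place of that token is empty at $M$, since otherwise $z$ would have had to empty it before. Going backwards from $v$, we obtain a simple circuit of private places through $v,p,u$ that carries exactly one token at $M$.

The number of tokens on this circuit never decreases. It increases whenever a transition other than $v$ marks $p$. So if a token of $p$ up to $x$ was not produced by $v$, the circuit had been empty until then. That token was therefore the first one of $p$. □

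A place is *mixed at* $i$ if two of its input transitions have each occurred at least twice by the end of stage $i$. By Lemma 6.2, each later token of such a place is separated from its predecessor by a $K$-event. In particular, the place receives at most one token in each later stage.

**Lemma 6.3.** *Let $p$ be mixed at $i$, and let two consecutive tokens of $p$ arrive in stages $j_0,j_1>i$. Then there are a stage $l$ with $j_0\le l<j_1$, a place $q\in{}^\bullet t_{l+1}$, and a selection $\pi$ at $X_l$ such that some path from $p$ to $q$ leaves places only along arcs $(\pi(u),u)$. The case $p=q$ is allowed.*

**Proof.** Let $x$ be the earlier token, and let $t_{l+1}$ be the earliest $K$-event causally after $x$. Then $j_0\le l<j_1$. There is a causal chain of tokens $x=y_0,\dots,y_r$, linked by free events, such that $t_{l+1}$ consumes $y_r$. Since $x$ is not the first token of $p$, induction along the chain shows that no $y_a$ is the first token of its place.

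We show that each $y_a$ is the last token of its place in $\mathscr C_l$. This holds for $y_0$. Suppose it holds for $y_{a-1}$, but $y_a$ has a successor in $\mathscr C_l$. By the choice of $l$, no $K$-event lies between $y_a$ and its successor. By Lemma 6.2 they have the same producer. This transition has then consumed a token later than $y_{a-1}$ from the place of $y_{a-1}$, a contradiction.

So the chain repeats no transition, and the places of $y_0,\dots,y_{r-1}$ are empty at $E_l$. Choose $\pi$ to follow the chain. □

The next lemma says that mixed places move in lockstep, in a bounded number of groups.

**Lemma 6.4.** *There is a computable function $\gamma$ with the following property. Suppose the stages in $(i,j]$ are not early and use at most $s$ letters. Then the places mixed at $i$ fall into at most $\gamma(s)$ classes such that, for $p,p'$ in one class, $N_p-N_{p'}$ varies by at most $\gamma(s)$ on $[i,j]$.*

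**Proof.** Take $\gamma(0)=1$. Let $s\ge1$ and put $\eta=\gamma(s-1)(\gamma(s-1)+2)$.

*Step 1: bounding coefficients.* Let $\pi$ be a selection at $X_l$, where $l\in[i,j]$, and let $t$ occur in $(i,l]$. We show that for every place $q$, the coefficient of $X(t)$ in $s_q(G^\pi(X))$ is at most $s^\eta$.

Let $l'\le l$ be the last stage in which $t$ occurs, and put $\delta=G(X_l)-G(X_{l'-1})$. Apply the induction hypothesis to $(l',l]$. Stage $l'$ adds at most one token to a mixed place. So $\delta({}^\bullet p)$ takes at most $\eta$ values as $p$ ranges over the mixed places.

Let $\alpha(v)$ be the coefficient of $X(t)$ in $G^\pi(X)(v)$. Then $\alpha({}^\bullet q)$ counts the paths from $t$ to $q$ that leave places only along arcs $(\pi(u),u)$. Since $\pi(u)$ is empty at $E_l$, we have $\delta(u)\ge\delta({}^\bullet\pi(u))$. Together with $\delta(t)=1$, this gives $\delta\ge\alpha$.

Call $p$ *branching* if two of its input transitions have $\alpha>0$. Both occur in stages that are not early, so $p$ is mixed at $i$. Along each of our paths, $\delta({}^\bullet p)$ never decreases, and it increases strictly at each branching place. So a path has at most $\eta$ branching places.

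A branching place has at most $s$ input transitions with $\alpha>0$. Indeed, by (F) their first occurrences after stage $l'-1$ lie in at most $s$ stages, and the place receives at most one token per stage. Hence $\alpha({}^\bullet q)\le s^\eta$.

*Step 2: forming classes.* Cut $[i,j]$ at the stages in which a letter occurs for the first time after $i$. This leaves at most $s+1$ intervals $[i',j']$. In each of them, all letters of $(i',j']$ belong to the set $B$ of letters of $(i,i']$. Fix one such interval.

For each mixed place $p$, and each pair of consecutive tokens that it receives in $(i',j']$, take $l,q,\pi$ from Lemma 6.3. Assign to $(p,l)$ the *type* $(t_{l+1},a,z)$. Here $a$ and $z$ are the vectors of coefficients, restricted to $B$, of the affine functions
$$s_p(G^\pi(X))\qquad\text{and}\qquad s_q(G^\pi(X))-X(q^\bullet).$$
By Step 1 there are at most $\theta=s(s^\eta+2)^{2s}$ types.

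Let $l'\in[i',j')$ satisfy $t_{l'+1}=t_{l+1}$, and let $\varepsilon$ be the error of $\pi$ at $X_{l'}$. Applying (2) along the path from $p$ to $q$ gives $0\le\varepsilon({}^\bullet p)\le\varepsilon({}^\bullet q)$. The error at $X_l$ is zero, and $q$ holds exactly one token at both $E_l$ and $E_{l'}$. So these inequalities read
$$0\le a\cdot(X_{l'}-X_l)-\big(N_p(l')-N_p(l)\big)\le z\cdot(X_{l'}-X_l).\tag{3}$$

Suppose $(p,l)$ and $(p',l')$ have the same type. Applying (3) to both gives $z\cdot(X_{l'}-X_l)=0$, and therefore
$$N_p(l')-N_p(l)=a\cdot(X_{l'}-X_l)=N_{p'}(l')-N_{p'}(l).$$

Now let $p$ and $p'$ have the same set of types. By the last equation, $N_p-N_{p'}$ takes at most $\theta$ values at the stages where $p$ or $p'$ has a type. By Lemma 6.3, each of the two places receives at most one token between consecutive such stages. The same holds before the first and after the last. So $N_p-N_{p'}$ varies by at most $\theta+1$ on $[i',j']$.

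Classify the mixed places by their sets of types in all the intervals. There are at most $2^{\theta(s+1)}$ classes. Within a class, the variation on $[i,j]$ is at most $(s+1)(\theta+2)$. Let $\gamma(s)$ be the larger of these two numbers. □

**Proof of Theorem 6.1.** We *record* the at most $2k+1$ early stages. In each maximal interval $(i,j]$ of other stages we also record:

- the stages in which a letter occurs for the first time after $i$;
- the stages in which a place mixed at $i$ receives its last token of the interval.

There are at most $\gamma(k)(k\gamma(k)+1)$ stages of the second kind. To see this, take a class from Lemma 6.4 and the first stage in $[i,j]$ after which one of its members receives no more tokens in the interval. Every other member receives at most $\gamma(k)$ further tokens. By (F), all these tokens arrive within a common set of $k\gamma(k)$ stages. So the total number of recorded stages is bounded by a computable function of $k$.

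The *record* consists of $E_L$, the vector $\min(X_L,n^2+2)$, and the list of the pairs $(E_{j-1},t_j)$ for the recorded stages $j>0$. By Theorem 5.2, the number of records is at most $n^{g(k)}$ for a suitable $g$. We show that the record determines the marking of $[e]$.

Replaying the recorded stages reveals the producer of the first token of each place. It also reveals the producer of the last token. Indeed, suppose the last token of $p$ arrives in an unrecorded stage of $(i,j]$. Then $p$ is not mixed at $i$, so only one of its input transitions occurs in $(i,j]$. By (F), this transition also occurs in a recorded stage of that interval. So it produced the last recorded token of $p$.

Now remove maximal free events from $\mathscr C_L$, keeping track of the marking and of the producers of its tokens. The last occurrence of a free transition $v$ is maximal iff every place of $v^\bullet$ holds a token produced by $v$. Removing it restores a token $x$ on each input place $p$.

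If $x$ is the last token of $p$ in $\mathscr C_L$, we know its producer. Otherwise its successor $x'$ has already been removed. No $K$-event lies between $x$ and $x'$, since no $K$-event follows a removed event. By Lemma 6.2, $x$ has the same producer as $x'$, unless $x$ is the first token of $p$.

We can recognise this last case. The removed events form a free sequence, so by Lemma 5.1 they account for at most $n^2$ tokens of $p$. By Lemma 3.1(1), the record determines $\min(N_p(L),n^2+2)$.

Thus the whole removal can be carried out from the record. Summing over the labels of $e$ and enlarging $g$ completes the proof. □

## 7. Lower bounds

**Theorem 7.1.** *The covering problem for $b$-bounded nets, with $b$ and the target in unary, is W[1]-hard in $k$. Under ETH it cannot be solved in time $f(k)(nb)^{o(k)}$.*

**Proof.** We reduce from the problem of finding a clique of size $r$ in a graph with vertices $0,\dots,N$. This problem is W[1]-hard, and under ETH it has no $f(r)N^{o(r)}$ algorithm [1].

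Take $r$ copies of the following weak computer, in the style of [8]. Initially $c'$ holds one token, $z$ holds $N$ tokens, and $c,a,a'$ are empty.

| Transition | Input places | Output places |
|---|---|---|
| start | $c',z$ | $c,a$ |
| move | $c,a$ | $c,a'$ |
| stop | $c$ | $c'$ |
| back | $c',a'$ | $c',a$ |
| drain | $z$ | none |

If *start* occurs $x$ times, then *move* occurs at most $x(x+1)/2$ times and *drain* at most $N-x$ times. Both bounds can be attained together. For a vertex $v$, put $c_v=(2v+1)N-v^2$. Then the maximum of
$$2\,\#\mathit{move}+(2v+1)\,\#\mathit{drain}\tag{4}$$
is $(x-v)^2+c_v$.

For all $i<j$, and all vertices $v,v'$ that are equal or nonadjacent, add a place $o$ without output transitions. It receives the quantity (4) for $v$ from copy $i$, and the quantity (4) for $v'$ from copy $j$. An arc of weight $y$ into $o$ is simulated by $y$ parallel private places, each emptied into $o$ by its own free transition. Put $\mu(o)=c_v+c_{v'}+1$, and $\mu=0$ elsewhere.

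Then $\mu$ can be covered iff there are $x_1,\dots,x_r$ with $(x_i-v)^2+(x_j-v')^2\ge1$ for all these choices of $i,j,v,v'$. This says that the $x_i$ form a clique. The net has polynomial size, is $O(N^2)$-bounded, and has $5r$ conflict transitions. □

**Theorem 7.2.** *The covering problem is PSPACE-complete for 1-bounded nets with one conflict place.*

**Proof.** Covering is PSPACE-complete for 1-bounded nets [5]. We may assume that there are no self-loops, by splitting each transition that has one into two consecutive halves.

For each place $p$, add places $\bar p,p^-,p^+,p^\circ$, of which $\bar p$ is marked iff $p$ is not and the others are empty. Add one marked place $s$. Replace the transitions by the following ones:

- for each old transition $t$, a transition that consumes $s$ and marks $p^-$ for $p\in{}^\bullet t$, $p^+$ for $p\in t^\bullet$, and $p^\circ$ for every other $p$;
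- for each $p$, a transition from $\{p^-,p\}$ to $\{\bar p,p^\circ\}$ and a transition from $\{p^+,\bar p\}$ to $\{p,p^\circ\}$;
- one transition that consumes all the places $p^\circ$ and marks $s$.

The sets $\{p,\bar p\}$ and $\{s,p^-,p^+,p^\circ\}$ always carry exactly one token, so the net is 1-bounded. Only $s$ has several output transitions. A round begun for $t$ can return the token to $s$ iff $t$ was enabled in the old net, and it then has the effect of $t$. So $\mu$ can be covered in the old net iff $\mu$ together with $s$ can be covered in the new one. □

## 8. Conclusions

For nets with arcs of weight 1, the polynomial solution of the covering problem needs neither conflict-freeness nor boundedness. It is enough to fix the number of conflict transitions and to give the target in unary. For $b$-bounded nets, the reduced state space has size $f(k)(nb)^{O(k)}$, however much concurrency the net contains. For 1-bounded nets in which a fixed number of transitions share input places, the unfolding method produces polynomially many non-cut-off events.

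The dependence on $k$ is large. The degree of the polynomial in Theorem 4.5 is $2^{O(k^2\log k)}$, and our function $g$ in Theorem 6.1 is not elementary. We do not know whether either can be made linear. Theorem 7.1 uses a bound $b$ that grows with the input, so it leaves open whether covering for 1-bounded nets is fixed-parameter tractable in $k$.
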